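\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The Price of Positive Semidefiniteness in Robust Composite Estimation with Approximately Gaussian or Student-$t$ Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
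Composite divergence estimators model only the low-dimensional margins of a random vector, yet they return a positive semidefinite scatter matrix. We show that these two features conflict under contamination.

Suppose that every $k$-variate margin of a $d$-variate distribution is within total variation distance $\eps$ of a Gaussian or $t_\nu$ law, and collect the correlation parameters in a matrix. Its most negative possible eigenvalue has order $-(d/k)\,\eps\{1+\log(1/\eps)/k\}$ for Gaussian components, with absolute constants, when $d\ge12k$. For $t_\nu$ components it has order $-d\,\eps^{1-2/(\nu+k-2)}$, with constants depending on $\nu$ and $k$, when $\nu+k>6$ and $d\ge2k+1$. The extremal distributions are obtained by small changes to a law carried by a hyperplane.

In these ranges we deduce the order of the minimax operator-norm bias, over such componentwise neighborhoods, among all positive semidefinite functionals. For fixed $k$ and $d$ it is of larger order than $\eps$, while order $\eps$ is attainable without the constraint. The lower bound covers the minimum composite density power divergence estimator of Ghosh, Agostinelli and Basu, and no change of divergence, weights or tuning avoids it.
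\end{abstract}

\section{Introduction}

A joint model for many variables is often harder to justify than models for a few variables at a time. Composite likelihood (CL) methods exploit this by fitting low-dimensional components only \citep{lindsay,varin}. Small components are also attractive under cellwise contamination, which can spoil most rows of a data matrix while leaving most entries of a given pair of columns intact \citep{alqallaf}.

\citet{gab} recently combined CL with the density power divergence of \citet{basu}. Their minimum composite density power divergence estimator (MCDPDE) is studied under assumptions on the components alone, and has a bounded influence function at Gaussian and Student-$t$ components. For these models its parameter space requires a positive definite correlation matrix.

This last requirement is a familiar difficulty. Matrices of robust pairwise correlations may be indefinite and are commonly repaired afterwards \citep{maronna}. Alternatively, one can transform each variable and take product moments \citep{huber,boudt,rr}. \citet{rr} compute the maximum bias of such estimators for bounded transformations, and note that consistency corrections destroy positive semidefiniteness. These results concern particular constructions, and leave a general question:
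\emph{if each component of order $k$ is correct up to an error $\eps$, how much bias does a positive semidefinite answer force, and how much of it do larger components remove?}

This is a quantitative compatibility problem. Exact compatibility of rank correlations is studied by \citet{hofert} and \citet{wang}. Approximate compatibility of discrete margins is studied by \citet{alon} and \citet{berrett}. The closest algebraic result is that of \citet{blekherman}: a matrix with unit diagonal and positive semidefinite $k\times k$ principal blocks has no eigenvalue below $-(d-k)/(k-1)$, and this is sharp. That bound does not use the existence of a joint distribution, and so does not involve $\eps$. Product moments of clipped variables give upper bounds that vanish with $\eps$, but do not improve with $k$. We know of no published matching lower bound, or of a result giving the dependence on $k$.

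Our contributions are the following.
\begin{enumerate}
\item[(i)] For Gaussian components and $d\ge12k$, we determine the worst violation of positive semidefiniteness up to absolute constants, jointly in $d$, $k$ and $\eps$.
\item[(ii)] For $t_\nu$ components with $\nu+k>6$ and $d\ge2k+1$, we find the exact exponent $1-2/(\nu+k-2)$ of $\eps$. Each additional variable in a component is worth exactly one additional degree of freedom.
\item[(iii)] In both settings we obtain the order of the minimax bias of positive semidefinite functionals over componentwise neighborhoods. We also bound from below the ordinary maximum bias of any $k$-variate estimator whose averaged fits are always positive semidefinite.
\end{enumerate}

Section~\ref{sec:setup} describes the setting, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses what remains open. The extremal distributions are constructed in Appendix~\ref{app:con}, and the other proofs are in Appendix~\ref{app:proofs}.

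\section{Composite Estimation under Componentwise Contamination}\label{sec:setup}

\subsection{Model Set-up}

Fix integers $2\le k\le d$ and $\nu\in(0,\infty]$. Let $W\sim\nu/\chi^2_\nu$, with $W=1$ when $\nu=\infty$. For a positive semidefinite (PSD) matrix $\Sigma$, let $P_\Sigma$ be the law of $\sqrt W Z$, where $Z\sim N(0,\Sigma)$ is independent of $W$. This is the $t_\nu$ law, or the Gaussian law when $\nu=\infty$.

The letter $S$ always denotes a $k$-element set of coordinates. We write $G_S$ for the corresponding margin of a measure $G$, and $R_S$ for the principal block of a matrix $R$. Let $\mathcal R$ be the set of symmetric $d\times d$ matrices $R=(\rho_{jl})$ with unit diagonal and every $R_S$ PSD. These are the matrices for which all component models make sense. Locations and scales are taken as known, which only strengthens the lower bounds.

The \emph{componentwise neighborhood} of $R\in\mathcal R$ is the set of laws on $\R^d$ given by
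\[
\cN_\eps(R)=\{G:\ d_{\rm TV}(G_S,P_{R_S})\le\eps\ \text{ for every }S\},
\]
where $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The case $\eps=0$ is correct specification of the components. If $R$ is PSD, the neighborhood contains every casewise contamination of $P_R$ of proportion $\eps$. It also contains every cellwise contamination that alters each cell with probability at most $\eps/k$.

\subsection{The Eigenvalue Deficit and the Minimax Bias}

The neighborhood may be non-empty even when $R$ is indefinite. We measure this by the \emph{eigenvalue deficit}
\[
\Delta(\eps)=\sup\{-\lambda_{\min}(R):\ R\in\mathcal R,\ \cN_\eps(R)\ne\emptyset\}.
\]
For a functional $T$ from laws on $\R^d$ to symmetric matrices, the maximum bias is
\[
\sup\{\|T(G)-R\|:\ R\in\mathcal R,\ G\in\cN_\eps(R)\},
\]
where $\|\cdot\|$ is the operator norm. Let $\mathcal B(\eps)$ be its infimum over all $T$, and $\mathcal B^+(\eps)$ its infimum over PSD-valued $T$. The functionals may use the whole of $G$ and may depend on $\eps$. Neither continuity nor Fisher consistency is required.

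\section{Theoretical Properties}\label{sec:theory}

\subsection{Notation and Assumptions}

Throughout, $0<\eps\le1/2$, $L=\log(1/\eps)$, $m=\nu+k-2$, and
\[
\omega(\eps)=
\begin{cases}
\eps\,(1+L/k), & \nu=\infty,\\
\eps^{1-2/m}, & \nu<\infty.
\end{cases}
\]
Positive constants $c$ and $C$ may change from line to line. They are absolute when $\nu=\infty$, and depend only on $(\nu,k)$ when $\nu<\infty$. The same applies to the constants implicit in $\asymp$. The lower bounds need the following condition.

\begin{assumption}[Dimension and tails]\label{ass}
We have $d\ge D$, where $D=12k$ if $\nu=\infty$ and $D=2k+1$ if $\nu<\infty$. In the second case, also $\nu+k>6$.
\end{assumption}

\subsection{Sharp Bounds on the Eigenvalue Deficit}

We begin with the example behind all our lower bounds. Its component models are well conditioned. The proof is in Appendix~\ref{app:con}.

\begin{proposition}\label{prop}
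Let Assumption~\ref{ass} hold with $d=D$. There are an equicorrelation matrix $R\in\mathcal R$ and a law $G\in\cN_\eps(R)$ such that every $R_S$ has its eigenvalues in $[1/4,2]$, while $\lambda_{\min}(R)\le-c\,\omega(\eps)$.
\end{proposition}

The next two theorems, proved in Appendix~\ref{app:proofs}, show that this example is extremal up to constants.

\begin{theorem}[Gaussian components]\label{thm:g}
Let $\nu=\infty$. There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $d\ge12k$,
\[
c\,\frac dk\,\eps\left(1+\frac{\log(1/\eps)}k\right)\le\Delta(\eps)\le
C\,\frac dk\,\eps\left(1+\frac{\log(1/\eps)}k\right).
\]
The upper bound holds for every $d\ge k$.
\end{theorem}

\begin{theorem}[Student-$t$ components]\label{thm:t}
Let $\nu<\infty$, $\nu+k>6$ and $d\ge2k+1$. With constants depending only on $(\nu,k)$,
\[
c\,d\,\eps^{1-2/(\nu+k-2)}\le\Delta(\eps)\le C\,d\,\eps^{1-2/(\nu+k-2)}.
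\]
The upper bound holds whenever $\nu+k>4$ and $d\ge k$.
\end{theorem}

\begin{remark}[Gross-error components]
For fixed $k$, the lower bounds keep their order in $\eps$ and $d$ if each margin must have the form $(1-\eps)P_{R_S}+\eps Q_S$. Indeed, take $G$ from Proposition~\ref{prop}. Add to it each of the $K=\binom Dk$ measures $(P_{R_S}-G_S)^+$, placed on the corresponding coordinate subspace, and normalize. The resulting law has margins at least $(1-K\eps)P_{R_S}$. Now replace $\eps$ by $\eps/K$, and pass to $d\ge D$ as in Appendix~\ref{app:low}. \qed
\end{remark}

\subsection{Robustness: Limits on the Maximum Bias}

\begin{corollary}[Minimax bias]\label{cor:mm}
Under Assumption~\ref{ass}, $\mathcal B(\eps)\asymp d\eps$, whereas
\[
\mathcal B^+(\eps)\asymp
\begin{cases}
d\eps\,\{1+\log(1/\eps)/k^2\}, & \nu=\infty,\\
d\,\eps^{1-2/(\nu+k-2)}, & \nu<\infty.
\end{cases}
\]
\end{corollary}

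The loss is not confined to the full matrix $R$, which may be indefinite. It already appears in a single component, whose parameter is an ordinary positive definite matrix.

\begin{corollary}[Bias within a component]\label{cor:comp}
Let Assumption~\ref{ass} hold with $d=D$.
\begin{enumerate}
\item[(a)] For the matrix $R$ of Proposition~\ref{prop}, every PSD matrix $\Sigma$ satisfies $\max_S\|\Sigma_S-R_S\|\ge c\,\omega(\eps)$.
\item[(b)] For each $S$, let $T^S$ map laws on $\R^S$ to symmetric matrices. Form a $d\times d$ matrix by averaging the $(j,l)$ entries of $T^S(G_S)$ over all $S$ containing $j$ and $l$. Suppose this matrix is PSD for every $G$. Then there are a set $S$, a $k\times k$ correlation matrix $\Gamma$ with eigenvalues in $[1/4,2]$, and a law $Q$ such that
\[
d_{\rm TV}(Q,P_\Gamma)\le\eps,\qquad \|T^S(Q)-\Gamma\|\ge c\,\omega(\eps).
\]
\end{enumerate}
\end{corollary}

For comparison, a single well-conditioned Gaussian or $t_\nu$ scatter matrix can be estimated with contamination error $O(\eps)$ in operator norm \citep[see][]{chen}.

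\begin{example}[Pairs and larger components]
For the Gaussian pairs used by \citet{gab}, and fixed $d\ge24$, the best PSD functional has bias of order $\eps\log(1/\eps)$. Corollary~\ref{cor:comp} shows that a bias $O(\eps)$ in every component, uniformly in $k$ and with $d=12k$, requires $k$ of order at least $\log(1/\eps)$. For $t_5$ components and fixed $d\ge2k+1$, the optimal orders for $k=2$, $3$ and $6$ are $\eps^{3/5}$, $\eps^{2/3}$ and $\eps^{7/9}$. No fixed $k$ gives order $\eps$. \qed
\end{example}

\begin{remark}[Consequences for the MCDPDE]
The scatter matrix of the minimum composite divergence functional is PSD whenever it exists. Corollaries~\ref{cor:mm} and~\ref{cor:comp}(a) therefore bound its bias from below for every tuning parameter and all weights, including data-driven ones. This does not contradict the bounded influence function in \citet{gab}, which describes point contamination at a fixed interior parameter. It shows that this property cannot be strengthened to an $O(\eps)$ bias when only the components are approximately correct. If $R$ is additionally known to be PSD, the proof of Corollary~\ref{cor:mm} gives a PSD functional with bias $O(d\eps)$. \qed
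\end{remark}

\section{Discussion and Future Directions}\label{sec:disc}

A distribution can fit a Gaussian or $t$ model to within $\eps$ in every component, while no PSD matrix matches the component parameters to that order. Under Assumption~\ref{ass} we have found the exact order of the discrepancy. It depends on the components chosen and cannot be reduced by the method of fitting them.

Several questions are not settled here. First, our $t$ construction needs $\nu+k>6$, because it leaves second-order errors uncorrected, although the upper bound needs only $\nu+k>4$. Second, we have not minimized the dimension $D$. Third, for $d>D$ our examples repeat variables, and the dependence on $d$ may differ if all blocks must be well conditioned. Finally, we do not know whether the MCDPDE itself attains the order of $\mathcal B^+(\eps)$.

\appendix
\section{Technical Details and Constructions under Specific Models}\label{app:con}

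\subsection{Common Notation}

This appendix proves Proposition~\ref{prop}. We work in $\R^D$, with coordinate vectors $e_a$ and all-ones vector $\mathbf 1$. For a signed measure, $\|\mu\|_1$ is the total mass of $|\mu|$, and $\hat\mu(\xi)=\int e^{\ii\xi^\top x}d\mu(x)$. Passing to $\mu_S$ respects convolution, does not increase the norm, and restricts $\hat\mu$ to vectors supported on $S$. Put $\bar\xi=\mathbf 1^\top\xi/D$ and
\[
\Sigma_\eta=I-(1+\eta)\mathbf 1\mathbf 1^\top/D,\qquad \gamma=\eta D/2,\qquad 0\le\eta\le1/2.
\]
The matrix $\Sigma_\eta$ has eigenvalue $-\eta$. Its diagonal entries lie in $[1/2,1]$, and its $k\times k$ blocks have eigenvalues in $[1/4,1]$. It suffices to find $\eta\ge c\,\omega(\eps)$ and a law whose margins are within $\eps$ of the laws $P_{(\Sigma_\eta)_S}$. Rescaling to unit diagonal then gives the proposition.

Let $H=\{x:\mathbf 1^\top x=0\}$, and let $\phi=N(0,\Sigma_0)$ be the standard Gaussian law on $H$. On $\R^S$ let $\cD=-D^{-1}\sum_{a\in S}\partial_a$, which multiplies Fourier transforms by $\ii\bar\xi$.

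A Gaussian density $g$ with covariance at least $I/8$ satisfies
\begin{equation}\label{eq:der}
\|\partial_{u_1}\cdots\partial_{u_p}g\|_1\le C|u_1|\cdots|u_p|,\qquad p\le4.
\end{equation}
The constant is absolute, because after standardization at most four coordinates are involved. By the heat equation, the $\eta$-derivative of the density of $N(0,(\Sigma_\eta)_S)$ is $-\frac12\partial_u^2$ applied to that density, where $u=\mathbf 1_S/\sqrt D$ and $|u|\le1$. Hence
\begin{equation}\label{eq:target}
\begin{split}
\|N(0,(\Sigma_\eta)_S)-\phi_S\|_1&\le C\eta,\\
\|N(0,(\Sigma_\eta)_S)-\phi_S+\gamma\cD^2\phi_S\|_1&\le C\eta^2\le C\gamma^2.
\end{split}
\end{equation}
The term $-\gamma\cD^2\phi_S$ represents a negative variance across $H$. We will imitate it on every margin by reweighting and translating mass from $H$.

\subsection{Gaussian Components}

Here $D=12k$. By \eqref{eq:target}, the law $\phi$ itself allows $\eta=c\eps$. It remains to obtain $\eta=c\eps L/k$ when $L\ge512$.

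The following lemma gives a measure on $H$ that acts on every margin like a derivative across $H$. Its proof uses power series in the convolution algebra, a device familiar from Poisson approximation \citep{lecam}.

\begin{lemma}\label{lem:h}
For every $\tau\ge2$ there is a signed measure $h$ on $H\cap\{|x|\le4\tau\}$, of total mass zero, such that $\|h\|_1\le16\tau^5$ and
\[
\|(\cD-h_S)^2\phi_S\|_1\le C\tau^{-2}\quad\text{for every }S.
\]
Here $h_S$ acts by convolution.
\end{lemma}

\begin{proof}
Let $n$ be the least integer with $2^n\ge\tau^2$, and put
\[
y_j=(-1/2)^j\tau,\qquad U_j=\frac1D\sum_{a=1}^D\delta_{y_je_a},\qquad V_j=U_j*U_{j+1}*U_{j+1}.
\]
Since $y_j+2y_{j+1}=0$, the probability measure $V_j$ is carried by $H\cap\{|x|\le2|y_j|\}$. Define
\[
h=-\sum_{j=0}^{n-1}\frac1{y_j}\sum_{p=1}^{2j+2}\frac{(-1)^{p-1}}p(V_j-\delta_0)^{*p}.
\]
This measure has total mass zero. Its support has radius at most $\max_j(4j+4)2^{-j}\tau=4\tau$, and its norm is at most $\sum_{j<n}8^{j+1}/\tau\le16\tau^5$.

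Fix $S$. We have $\|(U_j)_S-\delta_0\|_1=2k/D=1/6$, and so $\|(V_j)_S-\delta_0\|_1\le1/2$. The logarithmic series of these margins therefore converge in norm. Write $\ell_j=\log(U_j)_S$. Taking Fourier transforms shows that $\log(V_j)_S=\ell_j+2\ell_{j+1}$. Consequently
\[
\sum_{j<n}\frac{\log(V_j)_S}{y_j}
=\sum_{j<n}\left(\frac{\ell_j}{y_j}-\frac{\ell_{j+1}}{y_{j+1}}\right)
=\frac{\ell_0}\tau-\frac{\ell_n}{y_n}.
\]
The terms omitted from $h$ have total norm at most $\sum_j2^j4^{-j-1}/\tau\le1/(2\tau)$ on $\R^S$. Also $\|\ell_0\|_1\le\log(6/5)<1/2$. Thus
\begin{equation}\label{eq:tele}
\|h_S-\ell_n/y_n\|_1\le1/\tau.
\end{equation}

Write $\phi_S=g*g$, where $g=N(0,(\Sigma_0)_S/2)$, and let $A=(U_n)_S-\delta_0$. Then $\ell_n=A+A*A*A'$ with $\|A'\|_1\le1$. Taylor's formula and \eqref{eq:der} give
\[
\|A*g-y_n\cD g\|_1\le Cy_n^2,\qquad\|A*A*g\|_1\le Cy_n^2.
\]
As $|y_n|\le1/\tau$, these bounds and \eqref{eq:tele} yield $\|(\cD-h_S)g\|_1\le C/\tau$. The convolution square of this measure is $(\cD-h_S)^2\phi_S$.
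\end{proof}

Take $\tau^2=L/128$, $\gamma=c_0\eps\tau^2$ and $b=\tau^{-7}$, where $c_0$ is a small absolute constant. Let $h=h^+-h^-$ be the Jordan decomposition. Define the signed measure
\[
\widetilde G=\phi+\gamma\,h*h*\phi
+\frac{2\gamma}b\left\{h^-*(\delta_{b\mathbf 1/D}-\delta_0)+h^+*(\delta_{-b\mathbf 1/D}-\delta_0)\right\}*\phi,
\]
which has total mass one.

\emph{Margins.} By \eqref{eq:der}, the margin of the last term equals $-2\gamma h_S*\cD\phi_S$ up to an error of norm $C\gamma b\|h\|_1\le C\gamma\tau^{-2}$. Moreover $h_S^2-2h_S\cD=-\cD^2+(\cD-h_S)^2$ as operators. Lemma~\ref{lem:h} and \eqref{eq:target} now give
\[
\|\widetilde G_S-N(0,(\Sigma_\eta)_S)\|_1\le C(\gamma\tau^{-2}+\gamma^2)\le Cc_0\eps.
\]

\emph{Positivity.} We have $\widetilde G\ge\phi-M*\phi$, where $M=\gamma|h|*|h|+(2\gamma/b)|h|$. The measure $M$ is carried by $H\cap\{|x|\le8\tau\}$ and has mass at most $C\gamma\tau^{12}$. Since $(t-1)_+\le t^2$, the negative part of $\widetilde G$ has mass at most
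\[
\int\left(\frac{d(M*\phi)}{d\phi}\right)^2d\phi
=\iint e^{x^\top y}\,dM(x)\,dM(y)
\le C\gamma^2\tau^{24}e^{64\tau^2}.
\]
This is at most $Cc_0^2\eps^{3/2}L^{14}\le Cc_0^2\eps$.

Let $G$ be the normalized positive part of $\widetilde G$. Then $\|G-\widetilde G\|_1$ is twice the negative mass. For small $c_0$, all margins of $G$ are therefore within $\eps$ of their targets, and $\eta=2\gamma/D\le1/2$. Since $\eta=c\eps L/k$, the Gaussian case is proved. \qed

\subsection{Student-$t$ Components}

Here $D=2k+1$ and $m>4$. Under a $t$ law, each coordinate that stays small while the others are large costs one further power of the scale. We therefore use perturbations that leave at most $k-2$ coordinates unchanged.

\begin{lemma}\label{lem:t}
Let $n\ge1$. For each $j=0,\dots,n-1$ there are at most $C$ non-negative measures $\mu_{jr}$ on $H$, and vectors $v_{jr}\in\{\pm e_1,\dots,\pm e_D\}$, with the following properties.
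\begin{enumerate}
\item[(a)] The density of $\mu_{jr}$ on $H$ is at most $C2^{j(k-2)}\,2^{-j(D-1)}(1+2^{-j}|x|)^{-\nu-D}$.
\item[(b)] For every $S$, $\|\partial^2_{v_{jr}}(\mu_{jr})_S\|_1\le C4^{-j}$.
\item[(c)] For every $S$, $\bigl\|\cD^2\phi_S-\sum_{j,r}2^{-j}\partial_{v_{jr}}(\mu_{jr})_S\bigr\|_1\le C4^{-n}$.
\end{enumerate}
Derivatives on $\R^S$ are taken along the projection of $v_{jr}$.
\end{lemma}

\begin{proof}
\emph{Step 1: cutoffs.} For a set $B$ of at least $k+1$ coordinates, let $H_B$ consist of the vectors in $H$ supported on $B$. Let $\cC_B$ be the class of smooth compactly supported functions of the orthogonal projection of $\xi$ onto $H_B$. These functions depend only on the differences $\xi_a-\xi_b$ with $a,b\in B$, and are Fourier transforms of Schwartz densities on $H_B$. Any two such sets intersect, so $\cC_B\,\cC_{B'}\subset\cC_{B\cup B'}$.

Fix a smooth, real, even function $u$ with $u=1$ on $[-1,1]$ and $u=0$ outside $(-2,2)$. Put $u_B(\xi)=\prod_{a<b,\ a,b\in B}u(\xi_a-\xi_b)\in\cC_B$. Expanding the product, write
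\[
\chi:=1-\prod_{|B|=k+3}(1-u_B)=\sum_{|B|\ge k+3}\chi_B,\qquad\chi_B\in\cC_B.
\]
Enumerate the sets of size $k+1$ as $B_1,B_2,\dots$, and choose distinct $a_l,b_l\in B_l$. Set
\[
\pi_l(\xi)=u_{B_l}(8\xi)\prod_{l'<l}\{1-u_{B_{l'}}(8\xi)\},\qquad q_l(\xi)=\xi_{a_l}\xi_{b_l}.
\]
Each $\pi_l$ is a finite sum of members of classes $\cC_B$ with $B\supset B_l$.

Call $\xi$ \emph{sparse} if it has at most $k$ non-zero coordinates. For sparse $\xi$,
\begin{equation}\label{eq:sparse}
\sum_l\pi_l(\xi)=1,\qquad\text{and}\qquad
\pi_l(\xi)q_l(\xi)\ne0\ \Longrightarrow\ \chi(\xi)=\chi(2\xi)=1.
\end{equation}
The first statement holds because $\xi$ vanishes on some $B_l$. For the second, $B_l$ contains a zero coordinate, so $0<|\xi_{a_l}|,|\xi_{b_l}|<1/4$. These two coordinates and $k+1$ zero coordinates form a set $B$ of size $k+3$ with $u_B(\xi)=u_B(2\xi)=1$.

\emph{Step 2: decomposition by scale.} Choose an index $c(B)\in B$ for each $B$. Define
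\begin{align*}
X_j(\xi)&=\sum_B\chi_B(2^j\xi)\,\xi_{c(B)}^2,\\
Y(\xi)&=\sum_l\pi_l(\xi)\sum_B\{\chi_B(\xi)-\chi_B(2\xi)\}\{\xi_{c(B)}^2-q_l(\xi)\},\\
Y_*(\xi)&=\sum_l\pi_l(\xi)\Bigl[\bar\xi^2-q_l(\xi)-\sum_B\chi_B(\xi)\{\xi_{c(B)}^2-q_l(\xi)\}\Bigr].
\end{align*}
By \eqref{eq:sparse}, $Y=X_0-X_1$ and $Y_*=\bar\xi^2-X_0$ on sparse vectors. Hence, for sparse $\xi$,
\begin{equation}\label{eq:dec}
\bar\xi^2=Y_*(\xi)+\sum_{j<n}4^{-j}Y(2^j\xi)+X_n(\xi).
\end{equation}
Every $B$ contains an index outside $S$. So on $\R^S$ the function $\chi_B(\xi)\xi_{c(B)}^2$ is smooth and compactly supported in the variables $\xi_{S\cap B}$, and depends on no others. It is thus the transform of a finite measure. By scaling, $X_n$ is on $\R^S$ the transform of a measure of norm at most $C4^{-n}$.

Now use the identity $\xi_c^2-\xi_a\xi_b=(\xi_c-\xi_a)\xi_c+(\xi_c-\xi_b)\xi_a$. It shows that $Y$ is a finite sum of terms $f(\xi)\xi_c$, where $f\in\cC_B$ is real and odd, $c\in B$ and $|B|\ge k+3$. Each term equals $\ii\xi_c\hat\kappa(\xi)$ for a real Schwartz density $\kappa$ on $H_B$. The identity also holds with $\bar\xi$ in place of $\xi_c$. So $Y_*\hat\phi$ is likewise a finite sum of terms $\ii\xi_c\hat\kappa$, with $\kappa$ a real Schwartz density on $H$.

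\emph{Step 3: the measures.} Write each $\kappa$ as $\kappa^+-\kappa^-$, where $\kappa^-=C(1+|x|^2)^{-(\nu+D)/2}$ and $C$ is large enough that $\kappa^+\ge0$. Both parts are $O((1+|x|)^{-\nu-D})$ and have integrable second derivatives.

For each term of $Y$ and each $j$, take as the $\mu_{jr}$ the images of $\kappa^\pm$ under $x\mapsto2^jx$, convolved with $\phi$, and take $v_{jr}=\pm e_c$. At $j=0$, include also the measures $\kappa^\pm$ arising from $Y_*\hat\phi$. Multiplying \eqref{eq:dec} by $\hat\phi$ gives (c).

The measure $\phi$ factorizes over $H_B$ and its orthogonal complement in $H$. That complement has dimension $D-|B|\le k-2$, which gives (a). For (b), choose $c'\in B\setminus S$. The vectors $e_c$ and $e_c-e_{c'}\in H_B$ have the same projection onto $\R^S$. Both derivatives can therefore be applied to the dilated $\kappa^\pm$ before taking the margin, and each gains a factor $2^{-j}$.
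\end{proof}

Put $b_j=2^{m(j-n)/2}$, and define the signed measure
\[
N=\phi+\gamma\sum_{j,r}\frac{4^{-j}}{b_j}\bigl(\delta_{2^jb_jv_{jr}}-\delta_0\bigr)*\mu_{jr}.
\]
Let $G$ be the mixture over $W$ of the images of $N$ under $x\mapsto\sqrt W x$. It has total mass one.

\emph{Margins.} By Taylor's formula and Lemma~\ref{lem:t}(b), the margin of the $(j,r)$ summand equals $-2^{-j}\partial_{v_{jr}}(\mu_{jr})_S$ up to an error of norm $C4^{-j}b_j$. Since $m>4$, we have $\sum_{j<n}4^{-j}b_j\le C4^{-n}$. Mixing over scales does not increase the norm. Lemma~\ref{lem:t}(c) and \eqref{eq:target} therefore give
\begin{equation}\label{eq:terr}
\|G_S-P_{(\Sigma_\eta)_S}\|_1\le C(\gamma4^{-n}+\gamma^2).
\end{equation}

\emph{Positivity.} The scale mixture of $\phi$ is a $t_\nu$ law on $H$, with density $p(x)\asymp(1+|x|)^{-\nu-D+1}$. The variable $W$ has density at most $Cw^{-\nu/2-1}$ and has all negative moments. Using the moments for $|x|\le1$, and the substitution $w=|x|^2w'$ otherwise, we get
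\[
\E\left[W^{-(D-1)/2}\bigl(1+|x|/\sqrt W\bigr)^{-\nu-D}\right]\le Cp(x).
\]
By Lemma~\ref{lem:t}(a), the scale mixture of $\mu_{jr}$ then has density at most
\[
C2^{j(k-2)}2^{-j(D-1)}p(2^{-j}x)\le C2^{jm}p(x).
\]
The translated measures enter $N$ with positive sign. Hence $G\ge0$ provided that $C\gamma\sum_{j<n}2^{j(m-2)}/b_j\le1$. Because $m>4$, the sum is at most $C2^{n(m-2)}$.

We may thus take $\gamma=c2^{-n(m-2)}$, with $c$ small enough that also $\eta\le1/2$. The bound \eqref{eq:terr} becomes $C2^{-nm}$. Choose the least $n\ge1$ for which this is at most $\eps$. Then $\eta=2\gamma/D\ge c\eps^{1-2/m}$, which completes the proof of Proposition~\ref{prop}. \qed

\section{Proof of Results}\label{app:proofs}

\subsection{Proof of the Lower Bounds in Theorems \ref{thm:g} and \ref{thm:t}}\label{app:low}

Repeat each variable of Proposition~\ref{prop} at least $q=\lfloor d/D\rfloor$ times, to obtain $d$ variables. Any $k$ of them are copies of at most $k$ original variables, so the total variation bounds persist. The new matrix has a principal submatrix $R\otimes\mathbf 1_q\mathbf 1_q^\top$. Its least eigenvalue is therefore at most $-cq\,\omega(\eps)$, and $q\ge d/(2D)$. \qed

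\subsection{Proof of the Upper Bound in Theorem \ref{thm:g}}

Let $G\in\cN_\eps(R)$, and put $s=-\min\{v^\top Rv:|v|_1\le1\}$, where $|v|_1=\sum_j|v_j|$. Then $\lambda_{\min}(R)\ge-ds$, so it suffices to prove $s\le C\eps(k+L)/k^2$.

Assume $s>0$. After changing the signs of some variables, a minimizer $v$ is a probability vector. Let $I_1,\dots,I_k$ be independent indices with law $v$, as in Maurey's empirical method \citep{pisier}. We have
\begin{equation}\label{eq:s}
\max_j|(Rv)_j|\le s,\qquad s\le2/k.
\end{equation}
For the first bound, let $t\to0$ from both sides in $(v+te_j)^\top R(v+te_j)\ge-s(1+|t|)^2$. For the second, the blocks of $R$ are PSD, so $0\le\E\sum_{a,b}\rho_{I_aI_b}=k-k(k-1)s$.

\emph{A non-negative test function.} Put $\tau^2=A(k+L)$, with $A$ a large absolute constant. Fix a smooth function $w$ with bounded first and second derivatives, such that $w(x)=x$ for $|x|\le1/4$ and $|w(x)|\le\min(|x|,1/2)$ everywhere. The function $\alpha(x)=\arcsin w(x/\tau)$ satisfies
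\begin{equation}\label{eq:alpha}
\alpha(0)=0,\quad|\alpha'|\le C/\tau,\quad|\alpha''|\le C/\tau^2,\quad|\alpha(x)-x/\tau|\le C|x|^3/\tau^3.
\end{equation}
With $r=\lfloor k/2\rfloor$ and $z(x)=\sum_jv_je^{\ii\alpha(x_j)}$, consider
\begin{equation}\label{eq:F}
F=(\operatorname{Im}z^r)^2=(\operatorname{Im}z)^2\sum_{p,p'=0}^{r-1}z^{p+p'}\bar z^{\,2r-2-p-p'}.
\end{equation}

A monomial $z^p\bar z^q$ with $p+q\le k$ is the average over the indices of $\exp\{\ii\sum_{a\le p+q}\pm\alpha(x_{I_a})\}$, with $p$ plus signs. Define $\widetilde\E[z^p\bar z^q]$ by integrating this exponential under the Gaussian model for the selected coordinates, and then averaging over the indices. Extend $\widetilde\E$ linearly to formal polynomials in $z,\bar z$ of degree at most $k$. On each monomial, $\widetilde\E$ differs from $\E_G$ by at most $2\eps$. The coefficients of $F=-(z^r-\bar z^r)^2/4$ have absolute sum one, and $F\ge0$. Therefore
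\begin{equation}\label{eq:pos}
\widetilde\E F\ge-2\eps.
\end{equation}

\emph{Evaluation under the model.} From now on expectations refer to the Gaussian component models and the random indices. By \eqref{eq:F}, $\widetilde\E F$ is a sum of $r^2$ terms of the form
\[
\sum_{j,l}v_jv_l\,\E\bigl[w(X_j/\tau)\,w(X_l/\tau)\,e^{\ii\Theta}\bigr],\qquad
\Theta=\sum_{a=1}^{2r-2}\pm\alpha(X_{I_a}).
\]
Replacing $w(X_j/\tau)w(X_l/\tau)$ by $X_jX_l/\tau^2$ changes the total by at most $Cr^2e^{-\tau^2/64}$. This is at most $\eps$ for large $A$.

Regard $e^{\ii\Theta}$ as a function of its $2r-2$ arguments. Gaussian integration by parts, which is valid for singular covariances too, gives
\[
\sum_{j,l}v_jv_l\E[X_jX_le^{\ii\Theta}]
=-s\,\E e^{\ii\Theta}+\sum_{a,b}\E\bigl[(Rv)_{I_a}(Rv)_{I_b}\,\partial_a\partial_be^{\ii\Theta}\bigr].
\]
By \eqref{eq:s} and \eqref{eq:alpha}, the last sum has modulus at most $Cs^2k^2/\tau^2\le s/4$ for large $A$.

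Write $\alpha(x)=a_1x+\alpha_2(x)$, with $\alpha_2$ orthogonal to $x$ under $N(0,1)$. By \eqref{eq:alpha}, $|a_1|\le C/\tau$ and $\E\alpha_2(X_j)^2\le C/\tau^6$. Since $\E[X_j\alpha_2(X_l)]=0$, for $a\ne b$ we get
\[
\bigl|\E[\alpha(X_{I_a})\alpha(X_{I_b})]\bigr|\le Cs/\tau^2+C/\tau^6.
\]
Thus $\E\Theta^2\le C(k/\tau^2+k^2s/\tau^2+k^2/\tau^6)\le C/A$, and $\E\cos\Theta\ge1/2$ for large $A$.

Taking real parts, we conclude that $\widetilde\E F\le\eps-r^2s/(4\tau^2)$. Together with \eqref{eq:pos}, this gives $s\le12\eps\tau^2/r^2\le C\eps(k+L)/k^2$. \qed

\subsection{Proof of the Upper Bound in Theorem \ref{thm:t}}

Let $m>2$ and $G\in\cN_\eps(R)$. We use the clipped product moments of \citet{huber} and \citet{rr}, after using $k-2$ variables to downweight large values of $W$.

Choose a largest set $A$ of at most $k-2$ indices with $R_A$ non-singular, allowing $A=\emptyset$. Put $\Gamma=R-R_{\cdot A}R_A^{-1}R_{A\cdot}$. The matrix $R-\Gamma$ is PSD. Every $2\times2$ principal block of $\Gamma$ is PSD, and $\Gamma_{jj}\le1$. If $|A|<k-2$, maximality forces all $\Gamma_{jj}=0$. Then $\Gamma=0$ and $R$ is PSD. So assume $|A|=k-2$.

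Let $Y_j=X_j-R_{jA}R_A^{-1}X_A$ and $\Omega=\exp(-X_A^\top R_A^{-1}X_A/2)$. Let $\psi$ clip its argument to $[-\tau,\tau]$. The matrix
\[
K_{jl}=\E_G[\Omega\,\psi(Y_j)\psi(Y_l)]
\]
is PSD. Each entry involves at most $k$ variables, so it differs from its model value by at most $2\eps\tau^2$.

Under the model, given $W$, the pair $(Y_j,Y_l)$ is independent of $X_A$. It is Gaussian, with covariance $W$ times the corresponding block of $\Gamma$. Also $\E[\Omega\mid W]=(1+W)^{-(k-2)/2}$. Therefore
\[
\E[\Omega Y_jY_l]=\kappa\,\Gamma_{jl},\qquad\kappa=\E\bigl[W(1+W)^{-(k-2)/2}\bigr]\in(0,\infty).
\]
The density bound on $W$ gives $\E[W(1+W)^{-(k-2)/2};\,W>x]\le Cx^{1-m/2}$ for all $x>0$. With $Z$ standard normal and independent of $W$, clipping thus changes the model value by at most
\[
2\E\bigl[(1+W)^{-(k-2)/2}\,WZ^2;\ WZ^2>\tau^2\bigr]\le C\tau^{2-m}.
\]
Take $\tau=\eps^{-1/m}$. Then $\Gamma$ is entrywise within $C\eps^{1-2/m}$ of the PSD matrix $K/\kappa$. Hence $\lambda_{\min}(R)\ge\lambda_{\min}(\Gamma)\ge-Cd\,\eps^{1-2/m}$. \qed

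\subsection{Proof of Corollary \ref{cor:mm}}

Under the model, $P(X_jX_l>0)=1/2+\arcsin(\rho_{jl})/\pi$. The functional
\[
T(G)_{jl}=\sin\bigl(\pi\{G(X_jX_l>0)-1/2\}\bigr)
\]
therefore has entrywise error at most $\pi\eps$, so $\|T(G)-R\|\le\pi d\eps$. Setting its negative eigenvalues to zero changes it by at most $\pi d\eps+\max\{0,-\lambda_{\min}(R)\}$. Hence $\mathcal B\le\pi d\eps$ and $\mathcal B^+\le2\pi d\eps+\Delta$.

Conversely, every PSD matrix is at distance at least $-\lambda_{\min}(R)$ from $R$, so $\mathcal B^+\ge\Delta$. Next, the bivariate models with correlations $0$ and $c\eps$ are within $\eps$ in total variation. Repeat their two coordinates $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ times. This gives two members of $\mathcal R$ at distance at least $cd\eps$ whose neighborhoods intersect. Thus $\mathcal B^+\ge\mathcal B\ge cd\eps$.

It follows that $\mathcal B\asymp d\eps$ and $\mathcal B^+\asymp d\eps+\Delta$. Theorems~\ref{thm:g} and~\ref{thm:t} complete the proof. \qed

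\subsection{Proof of Corollary \ref{cor:comp}}

Let $E^S$ be symmetric $k\times k$ matrices with $\|E^S\|\le b$. Pad them with zeros, and let $\bar E$ be their mean over all $S$. Since $|u^\top E^Su|\le b|u_S|^2$, we have $\|\bar E\|\le bk/d$.

Averaging each entry only over the sets that contain its indices gives the matrix
\[
a\bar E-(a-d/k)\operatorname{diag}\bar E,\qquad a=\frac{d(d-1)}{k(k-1)}.
\]
Its norm is at most $2abk/d\le4bd/k\le48b$, because $d=D\le12k$.

Take $R$ and $G$ from Proposition~\ref{prop}. For (a), let $E^S=\Sigma_S-R_S$. For (b), let $E^S=T^S(G_S)-R_S$. In both cases the averaged matrix is a PSD matrix minus $R$, so its norm is at least $c\,\omega(\eps)$. Hence $\max_S\|E^S\|\ge c\,\omega(\eps)/48$. This proves (a), and proves (b) with $Q=G_S$ and $\Gamma=R_S$. \qed

\end{document}
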